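\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Realising Correlations in Bayesian Networks\\ with Fair Coins and Quasiprobabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
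\maketitle

\begin{abstract}
Every non-signalling correlation of a Bell experiment has a local model once probabilities may be negative. Becsi and Hoban recently extended this fact to correlation scenarios with a tree structure. They showed that the distributions with a quasiprobabilistic model, which form the \emph{quasi set}, are exactly those that obey the independence constraints of the graph. Their proof goes through minimal tensor network decompositions and gauge transformations. We give a short elementary proof, in which the marginals are corrected one at a time using fair coins. The proof does not need the scenario to be a tree, so the theorem holds for all correlation scenarios. In an appendix, the same method shows that the quasi set of an arbitrary network agrees with the nested Markov model on strictly positive distributions, provided each observed variable has at least two values.
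\end{abstract}

\noindent\textbf{Keywords:} Quasiprobability Distributions $\cdot$ Correlation Scenarios $\cdot$ Nested Markov Model

\section{Introduction}

Bell's theorem \cite{Bell} can be read as a statement about a Bayesian network with one latent node \cite{WoodSpekkens}. The network allows the correlations
\begin{equation}\label{eq:bell}
p(ab|xy)=\sum_\lambda p(\lambda)\,p(a|x,\lambda)\,p(b|y,\lambda),
\end{equation}
which obey constraints of two kinds. The non-signalling equalities come from the normalisation of the factors. The Bell inequalities need their positivity as well. If positivity is dropped, only the equalities remain, and every non-signalling correlation has the form \eqref{eq:bell} \cite{Degorre,AbramskyBrandenburger,AlSafiShort}.

Both kinds of constraint arise for a general directed acyclic graph (DAG) $\G$ with latent nodes \cite{Fritz,HLP}. The observable conditional independences define the \emph{ordinary Markov model} $\M(\G)$ \cite{Richardson}. Further equalities define the \emph{nested Markov model} $\N(\G)$ \cite{RERS}, which Evans showed to differ from the set of classical correlations only by inequalities \cite{Evans18}.

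Becsi and Hoban \cite{BH} asked whether negative probabilities remove the inequalities here too. They introduced the \emph{quasi set} $\W(\G)$ of distributions with a quasiprobabilistic model, and conjectured that $\W(\G)=\N(\G)$. Their main result \cite[Theorem 14]{BH} is that $\W(\G)=\N(\G)=\M(\G)$ for every tree-structured correlation scenario. They treat the triangle scenario by a separate construction.

Their proof of this result is, to our knowledge, the only earlier one. It starts from a tensor network decomposition with minimal bond dimensions, supplied by a theorem of Ye and Lim \cite{YeLim}. A sequence of generic gauge transformations then makes all sums of the local tensors over their outcomes nonzero, so that one can divide by them. Finally, minimality yields one-sided inverses for the branches of the tree, which show that these sums factorise over the edges.

\subsection{Contributions}

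We replace these steps by one lemma and an induction over sets of observed vertices. Place a fair $\pm1$ coin on each edge of a tree that spans a set $S$, and let each vertex of $S$ multiply the coins it sees. The resulting signs have product $1$, while their product over any nonempty proper subset has mean $0$. They can therefore be used to adjust the marginal on $S$ without disturbing any marginal on a set that does not contain $S$. Doing so for each connected $S$, from small sets to large, proves the theorem. The argument uses no external results, and it applies unchanged to scenarios with cycles (Theorem \ref{thm:main}).

The ingredients have precedents. Al-Safi and Short \cite{AlSafiShort} simulate Bell correlations with a classical latent and signed responses, and verify the simulation through its marginals. That a marginal independence model is governed by its connected sets is due to Richardson \cite{Richardson} and to Drton and Richardson \cite{DrtonRichardson}. Splitting a distribution into terms with vanishing marginals is the idea behind Lancaster interactions \cite{Streitberg}, and the cancellation of unpaired signs is familiar from the high-temperature expansion of the Ising model \cite{vdW}. Closest in spirit is Evans \cite{Evans18}, who perturbs a classical model around the uniform distribution in directions attached to connected sets. Lemma \ref{lem:coins} may be seen as an exact counterpart of those infinitesimal perturbations.

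\subsection{Paper Structure}

Sections \ref{sec:graphs} and \ref{sec:quasi} give the definitions, and Section \ref{sec:main} contains the whole proof of the main theorem. Section \ref{sec:conclusions} discusses what is gained and lost. The appendices contain two further applications, on which the main proof does not depend. Appendix \ref{app:equivalence} reproves the equivalence of the definitions of the quasi set given in \cite{BH}. Appendix \ref{app:positive} treats strictly positive distributions on arbitrary DAGs.

\section{Graphical Models}\label{sec:graphs}

We mostly keep the notation of \cite{BH}. A DAG $\G$ has observed vertices $V$ and latent vertices $L$. Each vertex $u$ has parents $\pa(u)$ and carries a variable $X_u$ with a finite sample space $\X_u$. For a set $C$ we write $x_C\in\X_C$ for a tuple of values, and $p_C$ for the marginal of $p$ on $C$. The indicator of a statement is $\one[\cdot]$. Latent vertices are assumed to have no parents, except in statements made for ``any DAG''.

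Let $\G^t$ be the undirected graph on $V$ in which two vertices are adjacent when they have a common latent parent. A nonempty set $C\subseteq V$ is \emph{connected} if it induces a connected subgraph of $\G^t$. The \emph{components} of a set are its maximal connected subsets. Two disjoint sets are \emph{separated} if no edge of $\G^t$ joins them.

The ordinary Markov model $\M(\G)$ consists of the probability distributions on $\X_V$ with $X_A\ind X_B\mid X_C$ for all disjoint $A,B,C\subseteq V$ such that $C$ \emph{d-separates} $A$ from $B$. This means that every path in $\G$ between $A$ and $B$ has a non-collider in $C$, or a collider that is outside $C$ and has no descendant in $C$.

For the nested Markov model we use the recursive definition of \cite[Definition 3.1]{Evans18}. A \emph{kernel on $C\subseteq V$} is a function $q\geq0$ of $x_C$ and of the values of the observed parents of $C$, with $\sum_{x_C}q=1$. It is \emph{nested} if the following hold.
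\begin{itemize}
\item[(N1)] If $C$ has several components, then $q$ is a product of nested kernels, one on each component.
\item[(N2)] If $v\in C$ has no child in $C$, then $\sum_{x_v}q$ is a nested kernel on $C\setminus\{v\}$.
\end{itemize}
The model $\N(\G)$ is the set of nested kernels on $V$.

\section{Quasiprobability in Bayesian Networks}\label{sec:quasi}

A \emph{quasidistribution} on a finite set is a real function whose values sum to $1$.

\begin{definition}[The Quasi Set \cite{BH}]
An \emph{assignment} on any DAG $\G$ consists of a finite sample space for each latent and a conditional quasidistribution $r_u(x_u|x_{\pa(u)})$ for each vertex $u$. For observed $v$ we call $r_v$ a \emph{response}. The assignment \emph{achieves} the quasidistribution
\[
p(x_V)=\sum_{x_L}\prod_{u\in V\cup L}r_u(x_u|x_{\pa(u)}).
\]
The \emph{quasi set} $\W(\G)$ is the set of probability distributions achieved by some assignment.
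\end{definition}

Becsi and Hoban also define three subsets of $\W(\G)$ by restricting where negativity may occur. For $\W_l(\G)$, the responses must be nonnegative. For $\W_r(\G)$, the $r_l$ with $l\in L$ must be nonnegative. For $\W_n(\G)$, the $r_l$ must be nonnegative, and each observed variable must be a function of its parents and of a private quasiprobabilistic noise variable. The choice makes no difference.

\begin{theorem}[Equivalence of the Definitions {\cite[Theorem 4]{BH}}]\label{thm:equivalence}
For any DAG $\G$, the sets $\W_l(\G)$, $\W_r(\G)$ and $\W_n(\G)$ all equal $\W(\G)$.
\end{theorem}

We do not use this result. Appendix \ref{app:equivalence} deduces it from Theorem \ref{thm:main}.

Fix an assignment on a graph with parentless latents. Let $\E$ denote the average over $x_L$ with weights $\prod_{l\in L}r_l(x_l)$, and put
\[
Q_C=\E\prod_{v\in C}r_v(x_v|x_{\pa(v)})\qquad(C\subseteq V).
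\]
Thus $Q_\emptyset=1$, and $Q_V$ is the quasidistribution achieved. Separated sets have no latent parent in common, and responses are normalised, so
\begin{align}
Q_{A\cup B}&=Q_A\,Q_B&&\text{if $A$ and $B$ are separated,}\label{eq:Qproduct}\\
\sum_{x_v}Q_C&=Q_{C\setminus\{v\}}&&\text{if $v\in C$ has no child in $C$.}\label{eq:Qsum}
\end{align}

\section{The Quasi Set and the Nested Markov Model}\label{sec:main}

\begin{conjecture}[Becsi and Hoban \cite{BH}]\label{conj}
The equality $\W(\G)=\N(\G)$ holds for any DAG $\G$.
\end{conjecture}

\begin{definition}[Correlation Scenario \cite{Fritz}]
A \emph{correlation scenario} is a DAG in which every edge points from a latent vertex to an observed one. It is \emph{tree-structured} if $\G^t$ is a tree.
\end{definition}

The definition in \cite{BH} also excludes redundant latents, but we do not need this restriction. In a correlation scenario, both Markov models reduce to the condition
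\begin{equation}\label{eq:I}
p_{A\cup B}=p_A\,p_B\qquad\text{for all separated }A,B\subseteq V.
\end{equation}
This is known (see \cite{Richardson} and \cite[Proposition 8]{BH}), and we include the proof for completeness.

\begin{proposition}\label{prop:markov}
For a correlation scenario $\G$, each of $\M(\G)$ and $\N(\G)$ is the set of probability distributions that satisfy \eqref{eq:I}.
\end{proposition}

\begin{proof}
On a path between observed vertices, the latents are non-colliders and the interior observed vertices are childless colliders. So $C$ d-separates $A$ from $B$ exactly when no path from $A$ to $B$ has all its interior observed vertices in $C$. Equivalently, no component of $A\cup B\cup C$ meets both $A$ and $B$. Taking $C=\emptyset$ shows that members of $\M(\G)$ satisfy \eqref{eq:I}. Conversely, if $C$ d-separates $A$ from $B$, we can split $C$ into $C'$ and $C''$ so that $A\cup C'$ and $B\cup C''$ are separated. Then \eqref{eq:I} gives $p_{A\cup B\cup C}=p_{A\cup C'}\,p_{B\cup C''}$, and hence $X_A\ind X_B\mid X_C$.

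No edge of $\G$ joins two observed vertices. So a kernel on $C$ is just a distribution on $\X_C$, rule (N2) applies to every vertex, and the factors in (N1) are necessarily marginals. Therefore $p\in\N(\G)$ exactly when every $p_C$ is the product of the marginals on the components of $C$. This is \eqref{eq:I}.
\end{proof}

\subsection{Coins on a Spanning Tree}

\begin{lemma}[The Coin Lemma]\label{lem:coins}
Let $S\subseteq V$ be connected. For each $v\in S$, let $g_v$ be a real function of $x_v$ (and of the values of the observed parents of $v$, if any) with $\sum_{x_v}g_v=0$. By appending fair coins to the latents and changing the responses, any assignment can be turned into one with
\[
Q'_S=Q_S+\prod_{v\in S}g_v,\qquad\qquad Q'_C=Q_C\quad\text{whenever }S\not\subseteq C.
\]
\end{lemma}

\begin{proof}
Choose a tree in $\G^t$ with vertex set $S$. For each of its edges $e$, append a new independent uniform sign $\varepsilon_e\in\{\pm1\}$ to a latent parent shared by the two ends of $e$. Each $v\in S$ can then compute $Z_v=\prod_{e\ni v}\varepsilon_e$, an empty product being $1$. Give it the response
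\[
r'_v=r_v+Z_v\,g_v,
\]
which is normalised because $\sum_{x_v}g_v=0$. Keep the other responses. The new coins are independent of the old latents, so expanding the product gives
\[
Q'_C=\sum_{A\subseteq C\cap S}Q_{C\setminus A}\;\E\Big[\prod_{v\in A}Z_v\Big]\prod_{v\in A}g_v .
\]
Now $\prod_{v\in A}Z_v$ is the product of the $\varepsilon_e$ over the tree edges with exactly one end in $A$. Since the tree is connected, such an edge exists unless $A=\emptyset$ or $A=S$. The mean is therefore $1$ in these two cases and $0$ otherwise, which gives both claims.
\end{proof}

\begin{example}
In the triangle scenario, each pair among three observed vertices shares a latent. Take outcomes $a,b,c\in\{\pm1\}$ and the perfect correlation $p=(1+ab+bc+ca)/8$. Uniform responses give the right one-vertex marginals. On the first pair the error is $ab/4=(a/2)(b/2)$, and similarly on the others. One use of the lemma for each pair produces
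\[
r_v=\tfrac12+\tfrac12\,x_v(\varepsilon+\varepsilon'),
\]
where $\varepsilon,\varepsilon'$ are the two coins seen by $v$. Terms of odd degree in the coins have mean zero, so $Q_V=p$ already. These responses take the values $\frac32,\frac12,-\frac12$, and are the ones found in \cite[Appendix F]{BH}.
\end{example}

\begin{theorem}\label{thm:main}
For every correlation scenario $\G$, and in particular for every tree-structured one,
\[
\W(\G)=\N(\G)=\M(\G).
\]
Moreover, every quasidistribution that satisfies \eqref{eq:I} is achieved by an assignment in which each latent is a finite string of independent fair coins.
\end{theorem}

\begin{proof}
By \eqref{eq:Qsum}, the $Q_C$ of an assignment are the marginals of $Q_V$. So $Q_V$ satisfies \eqref{eq:I}, by \eqref{eq:Qproduct}. In view of Proposition \ref{prop:markov}, it remains to prove the last sentence of the theorem.

Let $p$ satisfy \eqref{eq:I}, and list the subsets of $V$ in order of nondecreasing size. Start with no coins and uniform responses, so that $Q_\emptyset=1=p_\emptyset$. Let $S$ be nonempty, and suppose that $Q_C=p_C$ for every $C$ listed before $S$. We arrange that $Q_S=p_S$ too.

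If $S$ is not connected, it is the union of two smaller separated sets $A$ and $B$. Then $Q_S=Q_AQ_B=p_Ap_B=p_S$ already.

If $S$ is connected, consider the error $\Delta=p_S-Q_S$. For every $v\in S$ we have $\sum_{x_v}\Delta=p_{S\setminus\{v\}}-Q_{S\setminus\{v\}}=0$. Hence
\begin{equation}\label{eq:expand}
\Delta(x_S)=\sum_{y\in\X_S}\Delta(y)\prod_{v\in S}\Big(\one[x_v=y_v]-\frac1{|\X_v|}\Big),
\end{equation}
because, when the product is expanded, any term that uses a constant $1/|\X_v|$ vanishes on summing over $y_v$. Each summand of \eqref{eq:expand} is a product $\prod_{v\in S}g_v$ with $\sum_{x_v}g_v=0$, once the number $\Delta(y)$ is absorbed into one factor. Apply Lemma \ref{lem:coins} once for each $y$. This adds $\Delta$ to $Q_S$. It changes no earlier $Q_C$, since no earlier set contains $S$.

At the end of the list, $Q_V=p$.
\end{proof}

\section{Conclusions and discussion}\label{sec:conclusions}

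The theorem of Becsi and Hoban rests on a simple fact. With signed responses, the marginal on a connected set can be adjusted freely, subject only to its own smaller marginals. The marginals on disconnected sets are then fixed by independence. Cycles play no role, so Conjecture \ref{conj} holds for every correlation scenario, including for distributions with zero entries.

The cost is the size of the latents. Our construction uses up to $\sum_S(|S|-1)\,|\X_S|$ coins, where $S$ ranges over the connected sets. For trees, the tensor network method also identifies the smallest possible latent sample spaces \cite[Corollary 14.1]{BH}, and our argument does not recover that corollary. It would be interesting to know the smallest sizes for scenarios with cycles.

For arbitrary DAGs, Appendix \ref{app:positive} proves Conjecture \ref{conj} for strictly positive distributions on variables with at least two values. For such variables, we leave open whether members of $\N(\G)$ with zero entries always lie in $\W(\G)$.

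\appendix

\section{Proof of Theorem \ref{thm:equivalence}}\label{app:equivalence}

The hardest step in \cite{BH} is the removal of negativity from the latents, which now follows from Theorem \ref{thm:main}. The other steps use standard constructions that also appear in \cite{Evans16,BH}.

\begin{proof}
The \emph{table} of a conditional quasidistribution $r(x|c)$ is a random function $f$ from values of $c$ to values of $x$, with quasidistribution $\nu(f)=\prod_c r(f(c)|c)$. It satisfies $r(x|c)=\sum_f\nu(f)\one[f(c)=x]$. Taking the table of each response as its noise variable shows that $\W_r\subseteq\W_n$, and summing out the noise gives the converse. It remains to show that $\W\subseteq\W_r\cap\W_l$.

\medskip\noindent$\bullet$ \emph{Reduction to parentless latents.}
Let $\tilde\G$ have the vertices of $\G$, with an edge $u\to v$ whenever $v$ is observed and $\G$ has a directed path from $u$ to $v$ whose interior vertices are all latent. Given an assignment on $\G$, let each latent $l$ of $\tilde\G$ carry the table of $r_l$. Each observed vertex can then compute the values of its original latent parents, so $\W(\G)\subseteq\W(\tilde\G)$. Conversely, an assignment on $\tilde\G$ can be run on $\G$ by letting each latent draw its own value and pass it on together with the values of its parents. This preserves nonnegativity of the latents, and also of the responses. So we may replace $\G$ by $\tilde\G$. Fix an assignment that achieves $p\in\W(\G)$.

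\medskip\noindent$\bullet$ $\W\subseteq\W_r$.
Delete the edges between observed vertices to obtain a correlation scenario. In it, keep the latents and let each $v$ output $y_v=x_{\pa(v)\cap L}$. The quasidistribution $\pi(y_V)$ so achieved satisfies \eqref{eq:I}. By Theorem \ref{thm:main}, it is also achieved by fair coins and some responses $s_v(y_v|\cdot)$. Since
\[
p(x_V)=\sum_{y_V}\pi(y_V)\prod_{v\in V}r_v(x_v|x_{\pa(v)\cap V},y_v),
\]
the same coins with the responses $\sum_{y_v}r_v(x_v|x_{\pa(v)\cap V},y_v)\,s_v(y_v|\cdot)$ achieve $p$ on $\G$.

\medskip\noindent$\bullet$ $\W\subseteq\W_l$.
We make the responses nonnegative one at a time. If $v$ has a latent parent, append the table of $r_v$ to that parent as an independent coordinate, and let $v$ evaluate it.

If $v$ has no latent parent, then $p=r_v\,Q_{V\setminus\{v\}}$. Let $c$ be a value of $x_{\pa(v)}$. Summing out first the proper descendants of $v$, by \eqref{eq:Qsum}, and then the other non-parents gives $p(x_v,c)=r_v(x_v|c)\,p(c)$. If $p(c)>0$, then $r_v(\cdot|c)$ is already nonnegative. If $p(c)=0$, then $r_v\,Q_{V\setminus\{v\}}$ vanishes at every $x_V$ that extends $c$, because $p\geq0$. In both cases, replacing $r_v(x_v|c)$ by $|r_v(x_v|c)|\big/\sum_{z}|r_v(z|c)|$ leaves $p$ unchanged.
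\end{proof}

\section{Conjecture \ref{conj} for Strictly Positive Distributions}\label{app:positive}

The nested Markov model of any DAG is defined through its latent projection, which $\G$ shares with the graph $\tilde\G$ of Appendix \ref{app:equivalence}. That appendix also shows that $\W(\G)=\W(\tilde\G)$. So we may again assume that the latents are parentless.

Call a set \emph{reachable} if it can be obtained from $V$ by repeatedly passing to a component or deleting a vertex with no child in the current set. We use one published fact.
\begin{quote}
If $p\in\N(\G)$ is strictly positive, then the kernel $q_C$ that (N1) and (N2) produce on a reachable set $C$ is unique, and does not depend on the sequence of steps that leads to $C$.
\end{quote}
See \cite[Corollary 3.9, Theorem 5.4 and Example 3.5]{EvansRichardson}. In terms of fixing operations this is \cite[Theorem 31]{RERS}, and \cite[Proposition 2.1]{Wei} compares the two formulations.

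\begin{theorem}\label{thm:positive}
Let $\G$ be any DAG, and suppose that $|\X_v|\geq2$ for all $v\in V$. A strictly positive distribution lies in $\W(\G)$ if and only if it lies in $\N(\G)$.
\end{theorem}

\begin{proof}
Let $p\in\N(\G)$ be strictly positive. We repeat the induction of Theorem \ref{thm:main}, listing only the reachable sets and aiming for $Q_S=q_S$. If $S$ is not connected, its components are reachable and smaller, so $Q_S=q_S$ by (N1) and \eqref{eq:Qproduct}.

If $S$ is connected, let $T$ be the set of observed parents of vertices of $S$. Then $H=S\setminus T$ consists of the vertices of $S$ with no child in $S$. The error $\Delta=q_S-Q_S$ is a function of $x_{H\cup T}$. For $h\in H$ the set $S\setminus\{h\}$ is reachable, so $\sum_{x_h}\Delta=0$ by (N2) and \eqref{eq:Qsum}. As in \eqref{eq:expand},
\begin{equation}\label{eq:expand2}
\Delta(x_{H\cup T})=\sum_{y\in\X_{H\cup T}}\Delta(y)\,\one[x_T=y_T]\prod_{h\in H}\Big(\one[x_h=y_h]-\frac1{|\X_h|}\Big).
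\end{equation}
For fixed $y$ and $v\in S$, put (compare \cite[Lemma 3.7]{Evans18})
\[
g_v=\Big(\one[x_v=y_v]-\frac1{|\X_v|}\Big)\,\one\big[x_{\pa(v)\cap V}=y_{\pa(v)\cap V}\big],
\]
so that $\sum_{x_v}g_v=0$. The second factors multiply to $\one[x_T=y_T]$. Where this is nonzero, the first factor of each $v\in S\cap T$ equals the nonzero constant $1-1/|\X_v|$. So the summand of \eqref{eq:expand2} indexed by $y$ is a constant multiple of $\prod_{v\in S}g_v$. Applying Lemma \ref{lem:coins} once for each $y$ adds $\Delta$ to $Q_S$ and changes no earlier $Q_C$. At the end, $Q_V=q_V=p$.

Conversely, fix an assignment with $Q_V>0$, where inequalities are meant at all arguments. We claim that if $A$ and $B$ are separated and $Q_{A\cup B}>0$, then $Q_A>0$ and $Q_B>0$. This is clear if both sets are empty. Otherwise choose $v\in A\cup B$ with no child in $A\cup B$, say $v\in A$. Summing over $x_v$ gives $Q_{(A\setminus\{v\})\cup B}>0$. Hence $Q_B>0$ by induction on $|A\cup B|$, and then $Q_A>0$ by \eqref{eq:Qproduct}.

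It follows by induction on $|C|$ that every strictly positive $Q_C$ is a nested kernel on $C$. Indeed, \eqref{eq:Qsum} gives normalisation and (N2), while \eqref{eq:Qproduct} and the claim give (N1). Taking $C=V$ completes the proof.
\end{proof}

\begin{remark}
With $\N(\G)$ defined as in Section \ref{sec:graphs}, neither hypothesis of Theorem \ref{thm:positive} can simply be dropped.

First take observed vertices $a,v,b$, an edge $v\to a$, and latents shared by $\{a,v\}$ and by $\{v,b\}$. Rules (N1) and (N2) impose no constraint. But if $|\X_v|=1$, then $r_v=1$, and every assignment makes $X_a$ and $X_b$ independent.

Next take three binary settings $s_i$ that share one latent, three outcomes $a_i\in\{\pm1\}$ that share another, and edges $s_i\to a_i$. Let the settings be uniform on $\{110,101,011\}$. Let the second latent be $z\in\{\pm1\}^3$ with weights $(1-z_1z_2-z_2z_3-z_3z_1)/8$. Put $a_i=z_i$ if $s_i=1$, and $a_i=1$ otherwise. The result is a probability distribution in $\W(\G)$, in which the two outcomes with setting $1$ are always opposite. By (N2), a nested kernel on the outcomes would make all three pairwise opposite at the setting $111$, which is impossible. The obstruction is the requirement that kernels be nonnegative even at settings of probability zero.
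\end{remark}

\end{document}
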